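\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumitem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\lP}{\underline{P}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\lS}{\underline{S}}
\newcommand{\se}{\succ_{\mathrm e}}
\newcommand{\sst}{\succ_{\mathrm s}}
\newcommand{\Complete}{\textsc{Complete}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title[Output-sensitive estimation of state sequences]{Output-sensitive algorithms for estimating state sequences in imprecise hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of listing all (Walley--Sen) maximal state sequences of an imprecise hidden Markov model of length $n$, with at most $m$ states per time step. Let $M$ be their number.
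Under epistemic irrelevance, the EstiHMM algorithm of De Bock and de Cooman is quadratic in $n$ and linear in the size of certain intermediate sets, which can be exponentially larger than $M$.
We give an algorithm that spends $O(n)$ time on each sequence. For interval transition models, its total cost is $O(nm^2+nM)$, the size of the input plus that of the output.
We then answer the question, left open by these authors, whether efficient algorithms exist under strong independence.
When the local lower probabilities are positive, the maximal sequences can be listed lexicographically with delay $O(n^2m^3)$.
When they may vanish, the sequences can still be listed in time $O(M^2n^3m^3)$, although finding the lexicographically first one becomes NP-hard.
\end{abstract}
\maketitle

\section{Introduction}

A hidden Markov model (HMM) explains a sequence of outputs by means of a sequence of unobserved states, and Viterbi's algorithm \cite{viterbi} finds a most probable such explanation. In an imprecise hidden Markov model (iHMM), the local probabilities are only known to lie in given sets. There may then be several \emph{maximal} explanations, each of which is not robustly less probable than any other. Their number $M$ can be exponential in the length $n$ of the chain, so an algorithm that lists them should be judged by how its cost depends on $n$, on the number of states $m$, and on $M$.

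De Bock and de Cooman \cite{esti} introduced the EstiHMM algorithm for this problem, interpreting the iHMM under epistemic irrelevance \cite{trees}. Their bound is quadratic in $n$, cubic in $m$, and linear in the number of maximal subsequences that are built along the way. They ask whether a similarly efficient algorithm exists under strong independence \cite{cozman}, which gives more informative answers. De Boom, De Bock, Van Camp and de Cooman \cite{deboom} later gave an exact algorithm for that setting, and observed experimentally that its running time tends to be linear in $M$. Related algorithms compute individual explanations \cite{maua}, or test whether a given explanation is robust \cite{sensitivity}. We know of no earlier algorithm for strong independence whose running time is proved to be polynomial in $n$, $m$ and $M$.

In this paper, we prove bounds in terms of $M$ itself for both notions of independence. We fix the model in Section~\ref{sec:basics} and state our main result, Theorem~\ref{thm:main}, in Section~\ref{sec:estimating}. Section~\ref{sec:epistemic} deals with epistemic irrelevance, where we reduce the cost per sequence to the $O(n)$ steps needed to write it down. Strong independence is harder, because a competing sequence can leave and rejoin a candidate many times. In Section~\ref{sec:completion} we develop a procedure that extends a prefix to a maximal sequence, and in Section~\ref{sec:strong} we turn it into two listing algorithms. The second of these allows zero lower probabilities, as EstiHMM does. Section~\ref{sec:complexity} compares the algorithms with EstiHMM and shows that such zeros really change the problem.

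Several of our tools have a history. Backtracking with a test that rules out dead ends is classical \cite{read,byers}, as is the use of heaps in listing paths \cite{eppstein}. When the edges of a graph carry independent positive intervals, the undominated paths are, after taking logarithms, the \emph{possibly critical} paths of project scheduling \cite{fortin}. Deciding whether an arbitrary edge lies on such a path is NP-complete \cite{chanas}, but Zieli\'nski \cite{zielinski} gave a polynomial test for edges that leave the initial node. His test is the closest precursor of our completion procedure, which must in addition cope with general credal sets and with zero lower probabilities.

All proofs are collected in Appendix~\ref{app}.

\section{Basic notions}\label{sec:basics}

\subsection{Local uncertainty models}
The state at time $k\in\{1,\dots,n\}$ takes values in a set $\X_k$ with $2\le|\X_k|\le m$. We regard these sets as pairwise disjoint. We let $N\coloneqq n+1$, and add two singletons $\X_0=\{v_0\}$ and $\X_N=\{v_N\}$. The observed outputs $o=(o_1,\dots,o_n)$ are fixed throughout.

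A \emph{credal set} is a non-empty closed convex set of probability mass functions on a finite set. Its \emph{lower} and \emph{upper previsions} are the minimum and maximum of the corresponding expectations \cite{walley}. For $1\le k\le n$, every $v\in\X_{k-1}$ has a \emph{transition model} $\mathcal{Q}_v$, which is a credal set on $\X_k$ with lower and upper previsions $\lQ(\cdot|v)$ and $\uQ(\cdot|v)$. Every $v\in\X_k$ has an \emph{emission model} $\mathcal{S}_v$, which is a credal set on the outputs at time $k$ with lower prevision $\lS(\cdot|v)$. We speak of \emph{interval} transition models if each $\mathcal{Q}_v$ is defined by bounds on the probabilities of single states.

As in Ref.~\cite{esti}, we assume that \emph{all local upper probabilities are positive}. By convexity, every local model then contains a strictly positive mass function. Lower probabilities may be zero.

\subsection{Two joint models}
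Under \emph{epistemic irrelevance}, the joint lower prevision $\lP_{\mathrm e}$ is the one constructed in Ref.~\cite[Section~3.3]{esti}. We need only two identities for it, which we recall in the proof of Lemma~\ref{lem:epistemic}.

A \emph{compatible HMM} is obtained by choosing one mass function from each local model, separately for every time and every state. Under \emph{strong independence}, the joint lower prevision $\lP_{\mathrm s}$ is the lower envelope of the compatible HMMs.

\subsection{The trellis}
We view a state sequence as a path $x=x_{0:N}$ from $x_0=v_0$ to $x_N=v_N$, in the graph that joins every node of $\X_k$ to every node of $\X_{k+1}$. For $v\in\X_k$, the possible weight vectors of the edges leaving $v$ form the compact set
\[
W_v\coloneqq
\begin{cases}
\mathcal{Q}_v & k=0,\\
\{s(o_k)\,q\colon s\in\mathcal{S}_v,\ q\in\mathcal{Q}_v\} & 0<k<n,\\
\{s(o_n)\colon s\in\mathcal{S}_v\} & k=n.
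\end{cases}
\]
A \emph{scenario} $w$ selects some $w_v\in W_v$ for every $v$. It gives a segment $x_{i:j}$ the weight $w(x_{i:j})\coloneqq\prod_{k=i}^{j-1}w_{x_k}(x_{k+1})$. Every compatible HMM $p$ determines a scenario with $p(x,o)=w(x)$ for all $x$, and every scenario arises in this way.

For $v\in\X_k$ and $a,b\in\X_{k+1}$, we define
\[
\ell(v,a)\coloneqq\min_{w_v\in W_v}w_v(a),\qquad
u(v,a)\coloneqq\max_{w_v\in W_v}w_v(a)>0,
\]
\[
\theta_v(b,a)\coloneqq\inf\Big\{\frac{w_v(b)}{w_v(a)}\colon w_v\in W_v,\ w_v(a)>0\Big\}.
\]
We extend $\ell$ and $u$ to segments by multiplying over their edges. Observe that $\theta_v(a,a)=1$ and $\theta_v(b,a)\le u(v,b)/u(v,a)$.

The emission factor cancels in $\theta_v$. For $k<n$, therefore, $\theta_v(b,a)$ is the largest $t$ with $\lQ(\I_b-t\I_a|v)\ge0$, where $\I$ denotes an indicator. For polytopes this is a linear programme. For interval transition models and $b\ne a$, we have $\lQ(\I_b-t\I_a|v)=\lQ(\{b\}|v)-t\uQ(\{a\}|v)$ for all $t\geq0$ \cite[Section~6.4]{esti}, and so
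\begin{equation}\label{eq:interval}
\theta_v(b,a)=\lQ(\{b\}|v)\big/\uQ(\{a\}|v).
\end{equation}

Like the analysis in Ref.~\cite{esti}, ours charges unit cost for these local quantities, and counts arithmetic operations and comparisons. Every number we compute is a product or quotient of $O(n)$ local quantities, so for rational data the bit lengths stay polynomial.

\section{Estimating states from outputs}\label{sec:estimating}

\subsection{Maximal state sequences}
For a joint model $\lP$, a sequence $y$ \emph{dominates} $x$ if $\lP(\I_y-\I_x|o)>0$. Here we condition by regular extension: we take the lower envelope of $p(\cdot|o)$ over all $p$ in the credal set of $\lP$ with $p(o)>0$. We write $y\se x$ or $y\sst x$, according to the joint model. A sequence is \emph{maximal} if no sequence dominates it.

The conditioning can be avoided. For $\lP_{\mathrm e}$, this is Theorem~2 of Ref.~\cite{esti}.

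\begin{proposition}\label{prop:joint}
For both joint models, $y$ dominates $x$ if and only if $\lP(\I_o[\I_y-\I_x])>0$. In particular, $y\sst x$ if and only if $w(y)>w(x)$ in every scenario $w$.
\end{proposition}

\subsection{The main result}
The \emph{delay} of a listing algorithm is the longest time that passes before the first output, between two consecutive outputs, or after the last one \cite{jyp}. Any preprocessing is reported separately.

\begin{theorem}\label{thm:main}
Let $M$ be the number of maximal sequences for the joint model under consideration. They can be listed exactly, deterministically and without repetition, within the following bounds.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item Under epistemic irrelevance, the delay is $O(n)$, after $O(nm^3)$ preprocessing, and the working memory is $O(nm^2)$. For interval transition models the preprocessing takes $O(nm^2)$, so the total time is $O(nm^2+nM)$.
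\item Under strong independence, if $\ell(v,a)>0$ for all edges, the delay is $O(n^2m^3)$, the working memory is $O(nm)$, and the order is lexicographic.
\item Under strong independence in general, the first $i$ sequences are listed in time $O(i^2n^3m^3)$, for every $i\le M$, and the total time is $O(M^2n^3m^3)$.
\end{enumerate}
\end{theorem}

We call a prefix $x_{0:k}$ \emph{viable} if some maximal sequence starts with it. The algorithms for (i) and (ii) visit the viable prefixes depth-first, so their main task is to recognise them.

\section{An algorithm for epistemic irrelevance}\label{sec:epistemic}

\subsection{Backward recursion}
Let $\alpha(v)$ and $\beta(v)$ be the largest values of $u$ and of $\ell$ on the segments from $v$ to $v_N$. They satisfy $\alpha(v_N)=\beta(v_N)=1$ and
\[
\alpha(v)=\max_a u(v,a)\alpha(a),\qquad \beta(v)=\max_a\ell(v,a)\beta(a).
\]
With $\max\emptyset\coloneqq0$, we also let
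\[
\tau(v,a)\coloneqq\max\{\theta_v(b,a)\beta(b)\colon b\ne a,\ \ell(v,b)>0\}.
\]
These are essentially the quantities $\alpha^{\max}$, $\beta^{\max}$ and $\alpha^{\mathrm{opt}}$ of Ref.~\cite[Section~6.1]{esti}. The following lemma is an unrolled form of the optimality criterion given there.

\begin{lemma}\label{lem:epistemic}
Suppose that $x_{0:k}=y_{0:k}$ and $x_{k+1}\neq y_{k+1}$. Then $y\se x$ if and only if
\begin{equation}\label{eq:edom}
\ell(y_{0:k+1})>0\quad\text{and}\quad\theta_{x_k}(y_{k+1},x_{k+1})\,\ell(y_{k+1:N})>u(x_{k+1:N}).
\end{equation}
Hence $x$ is maximal under epistemic irrelevance if and only if, for all $k\in\{0,\dots,n\}$,
\begin{equation}\label{eq:ecrit}
\ell(x_{0:k})>0\ \Rightarrow\ u(x_{k+1:N})\ge\tau(x_k,x_{k+1}).
\end{equation}
\end{lemma}

\subsection{A running threshold}
EstiHMM imposes the conditions \eqref{eq:ecrit} one at a time, from the end of the chain, and propagates each of them forward in a separate pass. We merge them into a single number. For a given prefix, let $t_0\coloneqq0$ and
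\begin{equation}\label{eq:running}
t_{k+1}\coloneqq
\begin{cases}
\max\{t_k/u(x_k,x_{k+1}),\ \tau(x_k,x_{k+1})\}&\text{if }\ell(x_{0:k})>0,\\
t_k/u(x_k,x_{k+1})&\text{otherwise.}
\end{cases}
\end{equation}

\begin{proposition}\label{prop:viable}
Under epistemic irrelevance, $x_{0:k}$ is viable if and only if $\alpha(x_k)\ge t_k$.
\end{proposition}

\subsection{The search}
By Proposition~\ref{prop:viable}, a prefix that ends in $v=x_k$ has a viable extension by $a$ exactly when
\begin{equation}\label{eq:children}
u(v,a)\alpha(a)\ge t_k\qquad\text{and, if $\ell(x_{0:k})>0$,}\qquad\alpha(a)\ge\tau(v,a).
\end{equation}
The last inequality does not depend on the prefix. For every $v$, we therefore prepare two binary max-heaps with keys $u(v,a)\alpha(a)$. The first holds the successors $a$ with $\alpha(a)\ge\tau(v,a)$, and the second holds all successors.

The depth-first search uses the first heap if $\ell(x_{0:k})>0$, and the second otherwise. It extends the prefix by each element whose key is at least $t_k$, and updates the threshold by Equation~\eqref{eq:running}.

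\section{Completing a prefix under strong independence}\label{sec:completion}

In this section and the next, maximality refers to $\sst$.

\subsection{Comparing two sequences}
For two segments $y$ and $x$ that cover the same times, let
\[
r(y,x)\coloneqq\inf\{w(y)/w(x)\colon w(x)>0\}.
\]
This is the largest $t$ such that $w(y)\ge t\,w(x)$ in every scenario. Worst-case ratios of this kind also underlie Refs.~\cite{deboom,sensitivity}.

\begin{lemma}\label{lem:ratio}
The ratio $r$ has the following properties.
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item $r(y_{i:j},x_{i:j})=\prod_{k=i}^{j-1}r_k$, where $r_k=\theta_{x_k}(y_{k+1},x_{k+1})$ if $y_k=x_k$, and $r_k=\ell(y_k,y_{k+1})/u(x_k,x_{k+1})$ otherwise.
\item $r(x,x)=1$ and $r(z,x)\ge r(z,y)\,r(y,x)$.
\item $\ell(y)/u(x)\le r(y,x)\le u(y)/u(x)$.
\item For complete sequences, $y\sst x$ if and only if $\ell(y)>0$ and $r(y,x)>1$.
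\item If $x$ is maximal and $r(y,x)>1$, then $y$ is maximal and $u(y)>u(x)$.
\end{enumerate}
\end{lemma}

By (a), maximising $r(y,x)$ over $y$ for a fixed $x$ takes one Viterbi pass, at cost $O(nm^2)$. This remains true if we prescribe a prefix of $y$, or only allow edges with $\ell>0$. By (d), we can therefore test whether a sequence is maximal in time $O(nm^2)$.

We call a prefix $x_{0:i}$ \emph{beaten} if $r(y_{0:i},x_{0:i})>1$ for some $y_{0:i}$ with $y_i=x_i$, and \emph{unbeaten} otherwise. By (a), appending a common continuation does not change this ratio. Every extension of a beaten prefix is thus beaten as well.

If all edges have $\ell>0$, it follows from (d) that every prefix of a maximal sequence is unbeaten. With zeros this can fail, because the better sequence may have weight zero in some scenario.

\subsection{The completion procedure}
The procedure $\Complete(\pi,\sigma)$ takes a prefix $\pi=\pi_{0:k}$ and a suffix $\sigma=\sigma_{j:N}$, with $1\le k\le j\le N$. It looks for a maximal sequence that starts with $\pi$. The suffix only serves as a hint, and the result need not end with it.

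If $j=k$, the procedure fails unless $\pi_k=\sigma_k$. In that case it lets $y^*$ be the sequence with prefix $\pi$ and suffix $\sigma$, and goes to Step~4. If $j>k$, it performs all four steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Let $\varphi(\pi_k)\coloneqq0$, and let $\varphi(v)\coloneqq\max\{r(y_{0:k},\pi)\colon y_k=v\}$ for all other $v\in\X_k$. For $k<i<j$ and $v\in\X_i$, let
\[
\varphi(v)\coloneqq\max_{v'\in\X_{i-1}}\varphi(v')\,\ell(v',v).
\]
\item Among the sequences $x$ with prefix $\pi$ and suffix $\sigma$ that satisfy
\begin{equation}\label{eq:admissible}
u(x_{k:i})\ge\varphi(x_i)\quad\text{for all }k<i<j,
\end{equation}
find one, $\tilde x$, that maximises $u(x_{k:j})$. Fail if there is none.
\item Among all sequences $y$ with prefix $\pi$, find one, $y^*$, that maximises $r(y,\tilde x)$.
\item Return $y^*$ if it is maximal, and fail otherwise.
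\end{enumerate}

The numbers $\varphi$ describe the competitors that have left the prefix, and Step~2 looks for a continuation that keeps up with them. Competitors that branch off later are ignored at that stage. Step~3 deals with them by moving to the strongest one, which leaves the prefix intact.

\begin{theorem}\label{thm:complete}
The procedure runs in time $O(nm^2)$ and uses $O(nm)$ working memory. Whatever it returns is a maximal sequence with prefix $\pi$. Moreover, if $x$ is maximal, and either $j=k$, or $j>k$ and $x_{0:j-1}$ is unbeaten, then $\Complete(x_{0:k},x_{j:N})$ does not fail.
\end{theorem}

\section{Two algorithms for strong independence}\label{sec:strong}

\subsection{Positive lower probabilities}
If all edges have $\ell>0$, every prefix of a maximal sequence is unbeaten. Theorem~\ref{thm:complete}, with $j=N$, then shows that
\begin{equation}\label{eq:test}
\pi\text{ is viable}\quad\Leftrightarrow\quad\Complete(\pi,v_N)\text{ does not fail.}
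\end{equation}
The first algorithm is a depth-first search that tries the next states in order, and descends only into prefixes that pass this test.

\subsection{Arbitrary lower probabilities}
With zeros, no efficient test for viability exists unless $\mathrm P=\mathrm{NP}$; see Theorem~\ref{thm:hard}. The sequences that have already been found can nevertheless supply a suitable hint.

\begin{theorem}\label{thm:closure}
Let $L$ be a non-empty set of maximal sequences that does not contain all of them. Then there are $x',x''\in L$, times $1\le k\le j\le N$ and a state $a\in\X_k$ such that $\Complete(x'_{0:k-1}a,\,x''_{j:N})$ returns a maximal sequence outside $L$.
\end{theorem}

The second algorithm starts its list $L$ with a sequence that maximises $u$. This sequence is maximal by Lemma~\ref{lem:ratio}(c,d). The algorithm then treats every ordered pair $(x',x'')$ of members of $L$ once, including pairs with $x'=x''$ and pairs that involve later additions. Treating a pair means making all the calls in Theorem~\ref{thm:closure}, and outputting and adding to $L$ every new sequence they return. The algorithm stops when no untreated pair remains.

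\section{Discussion of the algorithms' complexity}\label{sec:complexity}

\subsection{Comparison with EstiHMM}
For local models that vary with time, the interval data consist of $\Theta(nm^2)$ numbers, and the list to be produced consists of $nM$ states. The bound $O(nm^2+nM)$ is therefore linear in the size of the input plus the output.

EstiHMM, as described in Ref.~\cite[Section~6]{esti}, constructs the maximal subsequences from every time and every preceding state. Its authors point out that their bound refers to the numbers of these subsequences \cite[Section~7.3]{esti}. The difference with $M$ can be exponential.

\begin{example}
Take a precise HMM with states $a,b,c$ and the same emission model in all states. The initial probabilities, and the transition probabilities out of $a$, are $(0.4,0.3,0.3)$. Those out of $b$ and $c$ are $(0.2,0.4,0.4)$. No step has probability above $0.4$, and every sequence other than $aa\cdots a$ contains a step with probability $0.3$. Hence $M=1$, and our algorithm takes time $O(n)$. After an initial $b$, however, all $2^{n-1}$ continuations in $\{b,c\}^{n-1}$ are maximal, and EstiHMM builds a tree that holds them all.\hfill$\blacklozenge$
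\end{example}

\subsection{Comparing the two notions of independence}
Every sequence that is maximal under strong independence is also maximal under epistemic irrelevance \cite[Section~11]{esti}. Filtering the output of our first algorithm would therefore be correct, but it would not be efficient.

\begin{example}
Take two states $a,b$, with precise probabilities $0.6$ and $0.4$ at every time, whatever the previous state. Let the probability of the observed output lie in $[0.45,0.55]$ in both states. In every scenario, replacing one $b$ by $a$ multiplies the weight by at least $\frac32\cdot\frac9{11}>1$. So only $aa\cdots a$ is maximal under strong independence.

Now let $x$ have the state $b$ only at times $i$ for which $3$ divides $n-i+1$. Suppose a competitor first differs from $x$ at time $k$, and let $h\coloneqq n-k+1$. The quotient of the two sides of the second inequality in \eqref{eq:edom} is at most $(3/2)^{h/3}(9/11)^h<1$. At least $2^{\lfloor n/3\rfloor}$ sequences are thus maximal under epistemic irrelevance.\hfill$\blacklozenge$
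\end{example}

\subsection{The effect of zero lower probabilities}
Unless $\mathrm P=\mathrm{NP}$, the positivity condition cannot be dropped from Theorem~\ref{thm:main}(ii) as it stands.

\begin{theorem}\label{thm:hard}
Under strong independence, with rational interval models and zero lower probabilities allowed, it is NP-complete to decide whether a given state is the first state of some maximal sequence. In particular, finding the lexicographically first maximal sequence is NP-hard.
\end{theorem}

This does not conflict with Theorem~\ref{thm:main}(iii), which gives no control over the order of the list.

\section{Conclusions}

Under both notions of independence, the maximal state sequences of an iHMM can be listed in time polynomial in the size of the model and the number of these sequences. Under epistemic irrelevance, each sequence costs no more than writing it down. Under strong independence with positive lower probabilities, the cost per sequence is quadratic in the length of the chain and cubic in the number of states.

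Two questions remain. We do not know whether the delay in Theorem~\ref{thm:main}(ii) can be made linear in $n$. Nor do we know whether polynomial delay is possible with zero lower probabilities, in some order other than the lexicographic one. Our bound for that case is quadratic in $M$.

\appendix
\section{Proofs of main results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Only $\lP_{\mathrm s}$ needs a proof. Its credal set is the convex hull of the compatible HMMs. By compactness,
\[
\delta\coloneqq\lP_{\mathrm s}(\I_o[\I_y-\I_x])=\min_w\,[w(y)-w(x)].
\]
If $\delta>0$, every $p$ in the credal set has $p(o)>0$ and $p(y|o)-p(x|o)\ge\delta$, so $y$ dominates $x$.

If $\delta\le0$, some compatible $p$ has $p(y,o)\le p(x,o)$. If $p(o)>0$, this shows that $y$ does not dominate $x$. If $p(o)=0$, one of the local mass functions of $p$ contributes a zero factor to $p(y,o)$. Keep that mass function and replace all the others by strictly positive ones. The resulting compatible HMM $p'$ has $p'(y,o)=0$.

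It also has $p'(z,o)>0$ for some $z$. If we kept the emission mass function of $y_k$, take any $z$ with $z_k\ne y_k$. If we kept the transition mass function $q$ of $y_{k-1}$, take any $z$ with $q(z_k)>0$. Hence $p'(o)>0$ and $p'(y|o)=0\le p'(x|o)$, and again $y$ does not dominate $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epistemic}]
Let $D_i$ be the lower prevision of $\I_{o_{i:n}}[\I_{y_{i:n}}-\I_{x_{i:n}}]$ in the epistemic model for times $i,\dots,n$, given the state $x_{i-1}$. By Proposition~\ref{prop:joint}, $y\se x$ means that $D_1>0$. The two identities we need are the following \cite[Section~4.4]{esti}.

If $x_i=y_i$ and $i<n$, then $D_i=c_iD_{i+1}$. Here $c_i=\lQ(\{x_i\}|x_{i-1})\lS(\{o_i\}|x_i)$ if $D_{i+1}\ge0$, and $c_i$ is the corresponding product of upper probabilities otherwise. If $x_i\ne y_i$, then
\[
D_i=\lQ\big(\ell(y_{i:N})\I_{y_i}-u(x_{i:N})\I_{x_i}\,\big|\,x_{i-1}\big).
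\]

It follows that $D_1>0$ if and only if $D_{k+1}>0$ and $\lQ(\{x_i\}|x_{i-1})\lS(\{o_i\}|x_i)>0$ for all $1\le i\le k$. Write $a=x_{k+1}$, $b=y_{k+1}$, $A=u(x_{k+1:N})>0$ and $B=\ell(y_{k+1:N})$. We claim that $D_{k+1}>0$ if and only if $\lQ(\{b\}|x_k)>0$ and $B\theta_{x_k}(b,a)>A$.

If $D_{k+1}>0$, then every $q\in\mathcal{Q}_{x_k}$ satisfies
\[
Bq(b)\ge Aq(a)+D_{k+1}\ge(A+D_{k+1})q(a),
\]
which gives both conditions. Conversely, the two conditions give $Bq(b)>Aq(a)$ for every $q$, whether or not $q(a)=0$. Then $D_{k+1}>0$ by compactness.

The positivity conditions we have collected say together that $\ell(y_{0:k+1})>0$. This proves \eqref{eq:edom}. Maximising over $y_{k+1:N}$ gives \eqref{eq:ecrit}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:viable}]
Let $x$ be any sequence that extends the prefix. By induction on $k$, using Equation~\eqref{eq:running} and $u>0$, the conditions \eqref{eq:ecrit} with indices $0,\dots,k-1$ hold together if and only if $u(x_{k:N})\ge t_k$. So $\alpha(x_k)\ge t_k$ is necessary for viability.

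Conversely, suppose that $\alpha(x_k)\ge t_k$, and extend the prefix by a segment with $u(x_{k:N})=\alpha(x_k)$. The conditions with indices below $k$ then hold. For $i\ge k$, put $v=x_i$ and $a=x_{i+1}$. Since the segment is optimal, $u(x_{i+1:N})=\alpha(a)$, and $u(v,a)\alpha(a)\ge u(v,b)\alpha(b)$ for all $b$. Therefore
\[
\theta_v(b,a)\beta(b)\le\frac{u(v,b)}{u(v,a)}\,\alpha(b)\le\alpha(a)=u(x_{i+1:N}).
\]
The remaining conditions hold too, and $x$ is maximal by Lemma~\ref{lem:epistemic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
(a) We have $w(x_{i:j})>0$ exactly when all its factors are positive. The quotient $w(y_{i:j})/w(x_{i:j})$ is a product of non-negative factors, of which the one for time $k$ depends only on $w_{x_k}$ and $w_{y_k}$. These vectors are chosen separately for different nodes, so the infimum can be taken factor by factor. If $y_k\ne x_k$, the numerator and the denominator of that factor can also be optimised separately.

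(b) The first claim is immediate. For the second, every scenario satisfies $w(z)\ge r(z,y)w(y)\ge r(z,y)r(y,x)w(x)$.

(c) The lower bound follows from $w(y)\ge\ell(y)$ and $w(x)\le u(x)$. For the upper bound, choose $w$ with $w(x)=u(x)$. Then $u(y)\ge w(y)\ge r(y,x)u(x)$.

(d) If $y\sst x$, there is some $\delta>0$ such that $w(y)\ge w(x)+\delta\ge(1+\delta)w(x)$ for all $w$. Hence $\ell(y)\ge\delta$ and $r(y,x)>1$. Conversely, $r(y,x)>1$ gives $w(y)>w(x)$ when $w(x)>0$, and $\ell(y)>0$ gives it when $w(x)=0$.

(e) If $z\sst y$, then $\ell(z)>0$ and $r(z,x)\ge r(z,y)r(y,x)>1$. So $z\sst x$, which is impossible. The inequality $u(y)>u(x)$ follows from (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Cost.} By Lemma~\ref{lem:ratio}(a), Steps 1, 3 and 4 are Viterbi passes. For Step~2, put $\psi(\pi_k)\coloneqq1$, and $\psi\coloneqq0$ elsewhere on $\X_k$. For $i=k+1,\dots,j$ and $v\in\X_i$, compute
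\[
\psi(v)\coloneqq\max_{v'\in\X_{i-1}}\psi(v')u(v',v),
\]
and reset this value to $0$ if $i<j$ and it is smaller than $\varphi(v)$. By induction on $i$, $\psi(v)$ is the largest value of $u$ on a segment from $\pi_k$ to $v$ that meets the constraints \eqref{eq:admissible} up to time $i$, and it is $0$ if there is no such segment. Indeed, the constraint at $v$ is a lower bound on this value, so it is met by some extension of an admissible segment exactly when it is met by the best one. Back-pointers from $\sigma_j$ give $\tilde x$. Every pass takes $O(nm^2)$ time and $O(nm)$ memory.

\emph{Correctness.} Anything that is returned has prefix $\pi$, and is maximal because of Step~4. Now let $x$ be as in the statement, with $\pi=x_{0:k}$ and $\sigma=x_{j:N}$. If $j=k$, the procedure returns $x$. So suppose that $j>k$ and that $x_{0:j-1}$ is unbeaten. Then $x_{0:i}$ is unbeaten for every $i<j$.

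Unfolding Step~1, we find for $k<i<j$ and $v\in\X_i$ that
\begin{equation}\label{eq:phi}
\varphi(v)=\max\{r(y_{0:k},\pi)\,\ell(y_{k:i})\colon y_k\ne\pi_k,\ y_i=v\}.
\end{equation}
If $y_{0:i}$ attains this maximum for $v=x_i$, then Lemma~\ref{lem:ratio}(a,c) gives
\[
1\ge r(y_{0:i},x_{0:i})\ge r(y_{0:k},\pi)\,\frac{\ell(y_{k:i})}{u(x_{k:i})}=\frac{\varphi(x_i)}{u(x_{k:i})}.
\]
So $x$ satisfies \eqref{eq:admissible}. Step~2 therefore succeeds, and
\begin{equation}\label{eq:heavier}
u(\tilde x_{k:j})\ge u(x_{k:j}).
\end{equation}

It remains to show that $y^*$ is maximal. Suppose that $z\sst y^*$, so $\ell(z)>0$ and $r(z,y^*)>1$. Since $\tilde x$ is itself a candidate in Step~3, we have $r(y^*,\tilde x)\ge1$. By Lemma~\ref{lem:ratio}(b),
\begin{equation}\label{eq:better}
r(z,\tilde x)\ge r(z,y^*)\,r(y^*,\tilde x)>r(y^*,\tilde x)\ge1.
\end{equation}
We distinguish two cases.

\emph{The case where $z_i=\tilde x_i$ for some $k\le i<j$.} Take the least such $i$. We claim that $r(z_{0:i},\tilde x_{0:i})\le1$. For $i=k$, this holds because $\pi$ is unbeaten. For $i>k$, the two sequences are in different nodes at times $k,\dots,i-1$. Lemma~\ref{lem:ratio}(a), together with \eqref{eq:phi} and \eqref{eq:admissible}, then gives
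\[
r(z_{0:i},\tilde x_{0:i})=r(z_{0:k},\pi)\,\frac{\ell(z_{k:i})}{u(\tilde x_{k:i})}\le\frac{\varphi(\tilde x_i)}{u(\tilde x_{k:i})}\le1.
\]
Let $z'$ follow $\tilde x$ up to time $i$, and $z$ from then on. It has prefix $\pi$, and
\[
r(z',\tilde x)=r(z_{i:N},\tilde x_{i:N})\ge r(z,\tilde x)>r(y^*,\tilde x).
\]
This contradicts the choice of $y^*$.

\emph{The case where $z_i\ne\tilde x_i$ for all $k\le i<j$.} By Lemma~\ref{lem:ratio}(a,c) and \eqref{eq:heavier},
\[
r(z_{k:j},\tilde x_{k:j})=\frac{\ell(z_{k:j})}{u(\tilde x_{k:j})}\le\frac{\ell(z_{k:j})}{u(x_{k:j})}\le r(z_{k:j},x_{k:j}).
\]
The sequences $x$ and $\tilde x$ agree at times $0,\dots,k$ and $j,\dots,N$. So Lemma~\ref{lem:ratio}(a) and \eqref{eq:better} yield $r(z,x)\ge r(z,\tilde x)>1$. Since $\ell(z)>0$, we get $z\sst x$, which contradicts the maximality of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
Among the maximal sequences outside $L$, choose an $x$ for which $u(x)$ is largest. Let $k$ be the least time such that $x_{0:k}$ is not a prefix of a member of $L$. Then $k\ge1$, and $x_{0:k}=x'_{0:k-1}a$ for some $x'\in L$, with $a=x_k$. Let $j$ be the least time in $\{k,\dots,N\}$ such that $x_{j:N}=x''_{j:N}$ for some $x''\in L$. It exists because all sequences end in $v_N$.

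Suppose that $j>k$ and that $x_{0:j-1}$ is beaten by some $y_{0:j-1}$. Continue this prefix along $x$, to get a sequence $y$ with $y_{j-1:N}=x_{j-1:N}$ and $r(y,x)>1$. By Lemma~\ref{lem:ratio}(e), $y$ is maximal and $u(y)>u(x)$. Our choice of $x$ then forces $y\in L$, which contradicts the minimality of $j$.

So either $j=k$, or $x_{0:j-1}$ is unbeaten. By Theorem~\ref{thm:complete}, the call $\Complete(x_{0:k},x_{j:N})$ returns a maximal sequence with prefix $x_{0:k}$. No member of $L$ has this prefix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Computing $\alpha$ and $\beta$ takes $O(nm^2)$ time, and computing $\tau$ takes $O(nm^3)$. For interval transition models, Equation~\eqref{eq:interval} shows that all $\tau(v,a)$ for a given $v$ follow from the two largest values of $\lQ(\{b\}|v)\beta(b)$ over the $b$ with $\ell(v,b)>0$. This reduces the cost to $O(nm^2)$. Each heap is built in time $O(m)$.

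By Proposition~\ref{prop:viable} and \eqref{eq:children}, the search visits exactly the viable prefixes, each of them once. The heap elements with key at least $t_k$ form a subtree that contains the root. We can therefore report them one by one with a stack that initially holds the root: pop an element, and push those of its two heap children whose key is at least $t_k$. We keep one such stack for each depth of the search, together with $t_k$ and the truth value of $\ell(x_{0:k})>0$. Every move of the search, up or down, then takes constant time.

Every viable proper prefix has a viable extension. So there are at most $N$ moves up and $N$ moves down between consecutive outputs, and likewise before the first and after the last. The delay is thus $O(n)$. The heaps and tables take $O(nm^2)$ memory, and the stacks $O(nm)$.

(ii) By \eqref{eq:test}, the search visits exactly the viable prefixes, in lexicographic order. As in (i), it passes through $O(n)$ of them between consecutive outputs. At each one it makes at most $m$ calls to $\Complete$, at cost $O(nm^2)$ each. It only stores the current prefix and the tables for a single call.

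(iii) The algorithm only outputs maximal sequences. When it stops, every call described in Theorem~\ref{thm:closure} has either failed or returned a member of $L$. That theorem then shows that $L$ contains all maximal sequences.

Treating one pair takes $O(n^2m)$ calls, and so $O(n^3m^3)$ time. This includes the membership tests, if we store $L$ as a prefix tree. As long as $|L|\le i$, work has started on at most $i^2$ pairs. Within time $O(i^2n^3m^3)$, the algorithm has therefore either produced sequence number $i+1$ or stopped.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is in NP, because the maximality of a sequence can be tested in polynomial time. For hardness, take a 3-CNF formula with variables $1,\dots,d$ and clauses $1,\dots,c$, where $c\ge2$ and every clause involves three distinct variables.

\emph{The construction.} There are $n=dc+2$ times: a first time, one time for each pair $(i,\gamma)$ of a variable and a clause, in lexicographic order, and a last time. At every time the states are $\mathsf T$, $\mathsf F$, the \emph{clause states} $1,\dots,c$, and $\bot$. So $m=c+3$.

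The \emph{main edges} are the edge from $v_0$ to $\mathsf T$, and all edges between truth values at consecutive times, except those that change the truth value between times $(i,\gamma)$ and $(i,\gamma+1)$. A \emph{main sequence} uses only main edges up to time $n$. Every main sequence starts in $\mathsf T$ and encodes a truth assignment, and every assignment is encoded by some main sequence.

The \emph{track} of clause $\gamma$ is the sequence that is in state $\gamma$ at all times, except at the three times $(i,\gamma)$ for which $i$ occurs in $\gamma$. There it takes the truth value that falsifies the literal of $i$. We call these three nodes its \emph{contacts}. Different tracks share no nodes apart from $v_0$ and $v_N$. Since $c\ge2$, the contacts of a track are not consecutive, so no edge of a track is a main edge.

Let $G\coloneqq2\cdot8^{n-3}$ and $\kappa\coloneqq2mG$. The outputs are binary. We specify $\kappa$ times the probability of each transition to a state other than $\bot$, and twice the probability of the observed output:
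\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
\emph{transition}&&\emph{emission in}&\\[.5ex]
first edge of a track&$G$&$\mathsf T$ or $\mathsf F$&$[1/2,1]$\\
other edge of a track&$1$&a clause state&$1/8$\\
main edge&$[0,1]$&$\bot$&$[0,1/(8\kappa)]$\\
any other edge&$[0,1/8]$&&
\end{tabular}
\end{center}
Each entry varies freely in its interval. The remaining transition probability, which is at least $1/2$, goes to $\bot$. These are interval models of polynomial size, and all upper probabilities are positive. From now on we multiply the weights of all sequences by $(2\kappa)^n$, so that they are products of the entries above and of factors at most $\kappa$ for transitions to $\bot$.

\emph{The possible dominators.} A sequence with $\ell>0$ avoids $\bot$ and uses only edges of tracks. Since the tracks are disjoint, it is a track. Conversely, every track has $\ell=G\cdot8^{-(n-3)}\cdot2^{-3}=1/4$. By Lemma~\ref{lem:ratio}(d), only tracks can dominate.

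\emph{Sequences that start in $\mathsf T$ but are not main.} Such a sequence has no factor $G$. Combine each transition to $\bot$ with the emission that follows it, so that together they contribute at most $1/8$. All factors are now at most $1$. The sequence visits $\bot$ or a clause state, or uses an edge between truth values that is not main, so at least one factor is at most $1/8$. Hence $u\le1/8<1/4$, and every track dominates the sequence by Lemma~\ref{lem:ratio}(c,d).

\emph{Main sequences.} Let $x$ be main, let $y$ be the track of $\gamma$, and let $h$ be the number of contacts of $y$ that $x$ misses. In Lemma~\ref{lem:ratio}(a), the node $v_0$ contributes the factor $G$, and each of the $n-3$ clause states of $y$ contributes $1/8$. A missed contact contributes $1/2$. A shared contact contributes $1$, because its emission factor cancels. So $r(y,x)=2^{1-h}$. It follows that $y\sst x$ exactly when $h=0$, that is, when the assignment encoded by $x$ falsifies $\gamma$.

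Some maximal sequence therefore starts in $\mathsf T$ if and only if the formula is satisfiable. If we order the states with $\mathsf T$ first, this can be read off from the lexicographically first maximal sequence.
\end{proof}

\end{document}
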